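# Sharp Grid-Independent Error Bounds for the Penalty Relaxation of Euler's Elastica Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The discrete Euler's elastica model ties a field of normals to the image gradient by a nonsmooth constraint. He, Wang and Chen relax this constraint with a smoothing parameter $\epsilon$ and penalize it with a weight $\sigma$. We ask how these parameters must be chosen to approximate the optimal value to a given accuracy per pixel, whatever the size of the image. For denoising on periodic grids, with data in a fixed and sufficiently large range, we determine the worst-case error up to constant factors as $\eta=\max\{\epsilon,1/\sigma\}$ tends to zero. With the forward difference divergence of their model, the error has order $1/\log(1/\eta)$, and the optimal images do not converge uniformly over grids and data in the maximum norm. With the backward difference divergence, the error has order $\sqrt\epsilon+1/\sigma$. Thus a one-pixel shift of the divergence decides whether the parameters depend exponentially or polynomially on the accuracy. Both upper bounds come from explicit rounding procedures.

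**Key words.** Euler's elastica model, smoothing relaxation, exact penalty, error bound, randomized rounding

**AMS subject classifications.** 68U10, 90C26, 90C31, 94A08

## 1. Introduction

Our subject is the discrete form of Euler's elastica model

$$\min_u\int_\Omega\Big(a+b\Big|\nabla\cdot\frac{\nabla u}{|\nabla u|}\Big|^2\Big)|\nabla u|\,dxdy+\frac\lambda2\int_\Omega(\mathcal Ku-f)^2dxdy. \tag{1.1}$$

Here $f$ is the observed image, $\mathcal K$ is a linear operator and $a,b,\lambda>0$. The first integral charges the length and the squared curvature of the level lines of $u$. The normal $\nabla u/|\nabla u|$ is undefined in flat regions, so it is commonly replaced by a field $w$ with $|w|\le1$ and $w\cdot\nabla u=|\nabla u|$; see [1, 4, 15].

Methods for (1.1) include gradient descent [13], augmented Lagrangians [15], operator splitting [4] and convex lifting [3]. Convergence analyses usually concern a modified problem. He, Wang and Chen [5] relax the constraint on $w$ with a parameter $\epsilon$ and penalize the relaxed constraint with a weight $\sigma$. They prove that, for a fixed image on a fixed grid, accumulation points of relaxed minimizers as $\epsilon\downarrow0$ solve the original discrete problem. They give no rate. Liu et al. [6] use a quadratic penalty on a bilinear form of the constraint. The two discretizations also differ in a detail: the divergence is formed with forward differences in [5] and with backward differences in [6].

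The constraint on $w$ is a second-order cone complementarity condition, and the relaxation of [5] resembles that of Scholtes [12]. For scalar complementarity constraints, Ralph and Wright [9] obtained local convergence rates under constraint qualifications and second-order conditions. Ye and Zhou [16] gave sufficient conditions for local error bounds in the conic case. Subanalytic arguments give Hölder error bounds and exact penalties without such hypotheses [7], but the constants and exponents depend on the problem. These results do not say whether one choice of $(\epsilon,\sigma)$ serves all image sizes. For total variation this is elementary: smoothing costs at most $a\epsilon$ per pixel (cf. [8]).

We settle the corresponding question for the elastica model. We know of no earlier grid-independent upper or lower bound for it. For denoising with data in a fixed, sufficiently large range, our contributions are as follows.

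- For the model of [5], the worst-case error per pixel in the optimal value has order $1/\log(1/\eta)$, where $\eta=\max\{\epsilon,1/\sigma\}$ is small. An accuracy $\tau$ therefore requires $\epsilon\le e^{-c/\tau}$ and $\sigma\ge e^{c/\tau}$. The lower bound is attained on every grid whose sides exceed $C\log(1/\eta)$, and it extends to other pixelwise penalties of Hölder type.
- With the backward divergence, the worst-case error has order $\sqrt\epsilon+1/\sigma$. Parameters $\epsilon\sim\tau^2$ and $\sigma\sim1/\tau$ are then sufficient.
- The penalty is exact for the relaxed problem, at the level of global minimizers, once $\sigma\ge C/\epsilon$. For the model of [5], no smaller power of $1/\epsilon$ works for all grids and data.

Section 2 defines the problems and states the main theorem. Section 3 proves the upper bounds and section 4 the lower bounds. Section 5 concludes the paper.

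## 2. Discretization and relaxation

The pixels form the periodic grid $\mathbb Z_{n_1}\times\mathbb Z_{n_2}$, where $n_1,n_2\ge3$ and $m=n_1n_2$. As in [5], the mesh size is omitted and

$$D_iu=(u_{i+e_1}-u_i,\ u_{i+e_2}-u_i).$$

We call $\{i,i+e_1,i+e_2\}$ the *stencil* of $i$. The Euclidean norm is written $\|\cdot\|$. A *field* is a family $w$ of vectors $w_i=(w_i^1,w_i^2)$ with $\|w_i\|\le1$. Its forward and backward divergences are

$$\kappa_i^+(w)=w^1_{i+e_1}+w^2_{i+e_2}-w_i^1-w_i^2,\qquad \kappa_i^-(w)=w_i^1+w_i^2-w^1_{i-e_1}-w^2_{i-e_2}.$$

We write $\kappa$ for either of them. Note that $|\kappa_i|\le2+\sqrt2<\sqrt{12}$ and $\kappa^-(w)=-D^Tw$. For a matrix $K$, put

$$E(u,w)=\sum_i\big(a+b\kappa_i(w)^2\big)\|D_iu\|,\qquad \Phi(u,w)=E(u,w)+\frac\lambda2\|Ku-f\|^2,$$

and let $r_i(u,w)=\|D_iu\|-w_i\cdot D_iu\ge0$. The discrete Euler's elastica model is

$$V=\min\{\Phi(u,w):\ r_i(u,w)=0\text{ for all }i\}. \tag{2.1}$$

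For $\epsilon\ge0$, let $\Phi_\epsilon$ be obtained from $\Phi$ by replacing $\|D_iu\|$ with $\|D_iu\|_\epsilon=(\|D_iu\|^2+\epsilon^2)^{1/2}$. Let $\varphi_i^\epsilon=\|D_iu\|_\epsilon-w_i\cdot D_iu-2\epsilon$. The smoothing relaxation problem and the penalty problem are

$$V_{\epsilon,\infty}=\min\{\Phi_\epsilon(u,w):\ \varphi^\epsilon_i(u,w)\le0\text{ for all }i\}, \tag{2.2}$$

$$V_{\epsilon,\sigma}=\min\Big\{\Phi_\epsilon(u,w)+\sigma\sum_i(\varphi_i^\epsilon(u,w))_+\Big\}. \tag{2.3}$$

With $\kappa=\kappa^+$, these are problems (2.3)–(2.5) of [5]. The minima exist because the problems are invariant along $\ker D\cap\ker K$ and coercive on its orthogonal complement. We regard (2.2) as the case $\sigma=\infty$ of (2.3), and set $\eta=\max\{\epsilon,1/\sigma\}$.

With $\alpha=a+12b$, we have

$$r_i-2\epsilon\le\varphi_i^\epsilon\le r_i-\epsilon,\qquad \Phi\le\Phi_\epsilon\le\Phi+\alpha m\epsilon,\qquad V_{\epsilon,\sigma}\le V+\alpha m\epsilon. \tag{2.4}$$

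If $D_iu\ne0$, expanding the square gives

$$\Big\|w_i-\frac{D_iu}{\|D_iu\|}\Big\|^2\le\frac{2r_i}{\|D_iu\|}. \tag{2.5}$$

For $K=I$ and $\kappa=\kappa^\pm$, define the worst-case error per pixel

$$\Gamma_R^\pm(\epsilon,\sigma)=\sup\Big\{\frac{|V-V_{\epsilon,\sigma}|}{m}:\ n_1,n_2\ge3,\ \|f\|_\infty\le R\Big\}.$$

**Theorem 2.1.** *Let $a,b,\lambda>0$. There is $R_0=R_0(a,b,\lambda)$ with the following property. For every $R\ge R_0$ there are $c,C,\eta_0>0$, depending only on $a,b,\lambda,R$, such that whenever $0<\eta\le\eta_0$,*

$$\frac{c}{\log(1/\eta)}\le\Gamma_R^+(\epsilon,\sigma)\le\frac{C}{\log(1/\eta)}, \tag{2.6}$$

$$c\Big(\sqrt\epsilon+\frac1\sigma\Big)\le\Gamma_R^-(\epsilon,\sigma)\le C\Big(\sqrt\epsilon+\frac1\sigma\Big). \tag{2.7}$$

*The upper bounds hold for every $R>0$.*

Replacing $(u,f,\epsilon,\lambda)$ by $(u/s,f/s,\epsilon/s,s\lambda)$ divides all objectives by $s$. Hence the theorem also applies to data in $[0,1]$, provided that $\lambda\ge2R_0(a,b,1)$.

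We first record estimates for optimal solutions that do not depend on the grid.

**Lemma 2.2.** *Let $K=I$, $\|f\|_\infty\le R$ and $0\le\epsilon\le1$. There are $G$ and $C_0\ge2$, depending only on $a,b,\lambda,R$, such that every optimal solution of (2.3) satisfies*

$$\|D_iu\|\le G,\qquad r_i(u,w)\le C_0\eta\qquad\text{for all }i.$$

*If $\epsilon>0$ and $\sigma\ge C_0/\epsilon$, then (2.2) and (2.3) have the same optimal solutions.*

*Proof.* Let $\beta=\|u-f\|_\infty$ be attained at $p$. Replace $u_p$ by $f_p$, and reset $w_i$ so that $r_i=0$ at the three pixels whose stencils contain $p$. No term $(\varphi_i^\epsilon)_+$ increases. At most nine terms of the regularizer change, and each new term is at most $\alpha(3R+3\beta+1)$. Optimality gives
$$\frac\lambda2\beta^2\le9\alpha(3R+3\beta+1).$$
This bounds $\beta$ and yields $G$.

Suppose that $\varphi_i^\epsilon>0$, so that $\sigma<\infty$ and $r_i>\epsilon$. Replace $w_i$ by $(1-t)w_i+tD_iu/\|D_iu\|$ with $t>0$ small. The penalty falls by $t\sigma r_i$. Since $\Phi_\epsilon$ is convex in $w_i$ and only three of its terms involve $w_i$, it rises by at most $36b(G+1)t$. Thus $\sigma r_i\le C_0:=\max\{2,36b(G+1)\}$. If instead $\varphi_i^\epsilon\le0$, then $r_i\le2\epsilon$. This proves the bound on $r_i$.

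For $\sigma\ge C_0/\epsilon$ the first case cannot occur. Every optimal solution of (2.3) is then feasible for (2.2), which proves the last assertion. ∎

## 3. Upper bounds by rounding

In this section we turn an almost feasible point of (2.1) into a feasible one and estimate the change of $\Phi$.

### 3.1. Quantization with a random step

Where $D_iu$ is tiny, a small residual says nothing about $w_i$. Resetting $w_i$ to the true normal may then be expensive, because $w_i$ enters the curvature of neighbours that can have large gradients. Instead, we make such pixels flat by quantizing the grey levels. We use the subtractive dither of Roberts [10] and average over the scale of the step.

**Algorithm 1.** The input is a pair $(u,w)$ and a number $\delta\in(0,1)$.

- **STEP 1.** Draw $q\in[\delta^{1/2},\delta^{1/4}]$ with $\log q$ uniformly distributed. Then draw $s$ uniformly from $[0,q)$.
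- **STEP 2.** Set $\tilde u_i=q\lfloor(u_i+s)/q\rfloor-s+q/2$ for all $i$.
- **STEP 3.** Set $\tilde w_i=D_i\tilde u/\|D_i\tilde u\|$ if $D_i\tilde u\neq0$, and $\tilde w_i=w_i$ otherwise.

**Theorem 3.1.** *Let $K$ be arbitrary and $\kappa=\kappa^\pm$. Suppose that $r_i(u,w)\le\delta$ for all $i$. Then the output of Algorithm 1 is feasible for (2.1), and*

$$\mathbb E\,\Phi(\tilde u,\tilde w)\le\Phi(u,w)+\frac{600\,b}{\log(1/\delta)}\sum_i\|D_iu\|+\big(\sqrt2\alpha+\lambda\|K\|^2\big)m\delta^{1/4}.$$

*Proof.* Feasibility follows from Step 3. Write $\rho_i=\|D_iu\|$ and $\ell=\log(1/\delta)$, and first fix $q$. Each $\tilde u_i-u_i$ is uniform on $(-q/2,q/2]$. Hence the expected fidelity term increases by at most $\lambda\|K\|^2mq^2/24$. Also $\|D_i\tilde u-D_iu\|\le\sqrt2q$.

Two grey values at distance $d$ are separated by Step 2 with probability at most $d/q$. So $D_i\tilde u\ne0$ has probability at most $\sqrt2\rho_i/q$. For $\rho_i\le q$ we use the resulting bound
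$$\mathbb E_s\|\tilde w_i-w_i\|\le2\sqrt2\rho_i/q.$$
For $\rho_i>q$ we use (2.5) and the inequality $\big\|x/\|x\|-y/\|y\|\big\|\le2\|x-y\|/\|y\|$, which give
$$\|\tilde w_i-w_i\|\le2\sqrt2q/\rho_i+\sqrt{2\delta/q}.$$
In both cases,

$$\mathbb E_s\|\tilde w_i-w_i\|\le2\sqrt2\min\{\rho_i/q,\ q/\rho_i\}+\sqrt2\delta^{1/4}. \tag{3.1}$$

The density of $q$ is $4/(\ell q)$, and $\int_0^\infty\min\{\rho/q,q/\rho\}\,dq/q\le2$ for every $\rho\ge0$. Therefore

$$\mathbb E\|\tilde w_i-w_i\|\le16\sqrt2/\ell+\sqrt2e^{-\ell/4}\le25/\ell.$$

It follows that $\mathbb E|\kappa_i(\tilde w)^2-\kappa_i(w)^2|\le2(2+\sqrt2)^2\cdot25/\ell\le600/\ell$. It remains to take expectations in

$$E(\tilde u,\tilde w)-E(u,w)\le\alpha\sum_i\|D_i\tilde u-D_iu\|+b\sum_i\rho_i\,|\kappa_i(\tilde w)^2-\kappa_i(w)^2|.\qquad∎$$

Apply the theorem to an optimal solution of (2.3) with $K=I$ and $\delta=C_0\eta$. By Lemma 2.2, $V\le V_{\epsilon,\sigma}+Cm/\log(1/\eta)$ for small $\eta$. Together with (2.4), this is the upper bound in (2.6). For problem (2.2) one can take $\delta=2\epsilon$ with any $K$, so Theorem 3.1 also covers inpainting.

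**Remark 3.2.** On a fixed grid the same argument gives an explicit Hölder rate. Divide the range of $\log q$ into $m+1$ equal intervals. One of them has no $\log\rho_i$ in its interior. Taking its midpoint as $\log q$ in (3.1) yields $|V-V_{\epsilon,\sigma}|\le Cm\,\eta^{1/(8m+8)}$ for small $\eta$, under the assumptions of Lemma 2.2.

### 3.2. A total variation step for the backward divergence

When $\kappa=\kappa^-$, the vector $-\kappa(w)$ is an approximate subgradient of the discrete total variation at $u$. We can therefore use the proximal argument for the Brøndsted–Rockafellar theorem [2]. It amounts to solving one Rudin–Osher–Fatemi problem [11].

**Theorem 3.3.** *Let $\kappa=\kappa^-$, $K=I$ and $\|f\|_\infty\le R$. There is $C=C(a,b,\lambda,R)$ such that, for every image $u$ and field $w$,*

$$V\le\Phi(u,w)+C\Big(m\sum_ir_i(u,w)\Big)^{1/2}.$$

*Proof.* Since $V\le\Phi(0,0)$, we may assume that $\Phi(u,w)\le\Phi(0,0)$. Then $\|u-f\|\le R\sqrt m$ and $\|Du\|\le2R\sqrt{8m}$. Let

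$$\tilde u=\arg\min_v\ \sum_i\|D_iv\|+\tfrac12\|v-u-D^Tw\|^2.$$

The optimality condition provides a field $\tilde w$ such that $(\tilde u,\tilde w)$ is feasible for (2.1) and

$$h:=\tilde u-u=D^T(w-\tilde w)=\kappa^-(\tilde w)-\kappa^-(w).$$

Consequently,

$$\|h\|^2=\sum_i\big(w_i\cdot D_i\tilde u-\|D_i\tilde u\|\big)+\sum_i(\tilde w_i-w_i)\cdot D_iu\le\sum_ir_i(u,w).$$

Also $\|h\|\le7\sqrt m$, because $h$ is a difference of two curvatures. Hence

$$\Phi(\tilde u,\tilde w)-\Phi(u,w)\le\Big(\alpha\sqrt{8m}+7b\|Du\|+\lambda\|u-f\|+\frac\lambda2\|h\|\Big)\|h\|\le C\sqrt m\,\|h\|.\qquad∎$$

At an optimal solution of (2.3), put $P=\sum_i(\varphi_i^\epsilon)_+$. Then $\sum_ir_i\le2m\epsilon+P$. If $\sigma=\infty$, then $P=0$. Otherwise $C\sqrt{mP}\le\sigma P+C^2m/(4\sigma)$. In either case
$$V\le V_{\epsilon,\sigma}+Cm\sqrt{2\epsilon}+C^2m/(4\sigma).$$
Together with (2.4), this is the upper bound in (2.7).

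## 4. Lower bounds

Throughout this section $K=I$. We build an image whose strong edges control the field on a thin flat region. Under the exact constraint, the region must then stay flat. A single tiny violation, however, can be amplified geometrically along it. Chains of constraints are a familiar source of poor error bounds; see, for example, [14]. Here the chain has to be created by the data alone and to affect the global minimizers.

### 4.1. Expansion around an image of high contrast

Let $U$ be an integer-valued image with $\|U\|_\infty\le13$. Call $i$ *flat* if $D_iU=0$. The other pixels are *edge pixels*, and they form a set $S$. An *optimal field* $\bar w$ is a minimizer of $E(U,\cdot)$ among the fields that equal $D_iU/\|D_iU\|$ on $S$.

For a field $w$, let $\hat w$ equal $\bar w$ on $S$ and $w$ elsewhere. Put $d_j=\kappa_j(\hat w)-\kappa_j(\bar w)$.

**Lemma 4.1.** *There is $C_1=C_1(a,b)\ge1$ such that, for each $U$ and optimal field $\bar w$, some vector $g$ with $\|g\|_\infty\le C_1$ has the following properties. Let $M\ge1$ and $u=MU+h$.*

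(i) *If $r_i(u,w)\le\delta$ on $S$, then*

$$E(u,w)\ge E(MU,\bar w)+\langle g,h\rangle-\frac{C_1}M\|h\|^2+\frac{bM}2\sum_{j\in S}d_j^2-C_1m\sqrt{M\delta}.$$

(ii) *If $r_i(u,w)=0$ on $S$ and $w=\bar w$ off $S$, then $E(u,w)\le E(MU,\bar w)+C_1\|h\|_1$.*

*Proof.* By homogeneity we may assume that $M=1$. All constants below depend only on $a$ and $b$. Let $E_j$ be the $j$th term of $E(u,w)$ and $\bar\kappa_j=\kappa_j(\bar w)$. Let $|h|_j$ be the Euclidean norm of $h$ on the stencils of the three pixels that enter $\kappa_j$.

Suppose that $j\in S$ and $|h|_j\le1/4$. Each edge pixel $i$ among these three satisfies $\|D_iu\|\ge1/2$. By (2.5),

$$\kappa_j(w)=\bar\kappa_j+d_j+k_j(h)+O(\sqrt\delta),$$

where $k_j(h)$ collects the changes of the unit normals at these edge pixels. The function $k_j$ vanishes at $0$ and has bounded first and second derivatives. Thus $E_j=F_j(h,d_j)+O(\sqrt\delta)$, where

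$$F_j(h,d)=\big(a+b(\bar\kappa_j+d+k_j(h))^2\big)\|D_j(U+h)\|.$$

Put $g^{(j)}=\nabla_hF_j(0,0)$. For $|d|\le7$, Taylor's formula gives

$$F_j(h,d)=F_j(0,0)+b\|D_jU\|(2\bar\kappa_jd+d^2)+\langle g^{(j)},h\rangle+O(|h|_j^2+|d|\,|h|_j).$$

Using $\|D_jU\|\ge1$ and Young's inequality, we obtain

$$E_j\ge F_j(0,0)+2b\|D_jU\|\bar\kappa_jd_j+\frac b2d_j^2+\langle g^{(j)},h\rangle-C|h|_j^2-C\sqrt\delta. \tag{4.1}$$

If $|h|_j>1/4$, the right side is negative once $C$ is large enough. So (4.1) holds for every $j\in S$.

The optimality of $\bar w$ on a convex set containing $\hat w$ gives $\sum_j\|D_jU\|\bar\kappa_jd_j\ge0$. Sum (4.1) over $S$, use $E_j\ge0$ off $S$, and take $g=\sum_{j\in S}g^{(j)}$. Each grid point contributes to at most nine of the norms $|h|_j$, so (i) and the bound on $g$ follow.

In (ii) we have $d_j=\delta=0$. For $j\in S$ we claim that $E_j\le F_j(0,0)+C|h|_j$. This follows from the expansion when $|h|_j\le1/4$, and from $E_j\le\alpha\|D_ju\|$ otherwise. Off $S$ we have $E_j\le\alpha\|D_jh\|$. Summation proves (ii). ∎

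### 4.2. An amplifying chain

Let $\kappa=\kappa^+$, $v=(2,2)$ and $L\ge2$. A *chain* is the following pattern of values of $U$ on

$$Q_L=\{(x,y)\in\mathbb Z^2:\ -1\le x,y\le2L+7,\ |x-y|\le8\}.$$

The values at the points $p+kv$, $0\le k\le L$, are listed below. All other values are zero.

| $p$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(-1,4),(4,-1)$ | $(-1,5),(5,-1)$ | $(-1,7),(7,-1)$ |
|---|---|---|---|---|---|---|
| $U_{p+kv}$ | $13$ | $7$, but $6$ if $k=0$ | $6$ | $3$ | $7$ | $-1$ |

A *block* consists of a *corner* pixel $o$, a *right* pixel $o+e_1$ and a *top* pixel $o+e_2$. Its *support* is the union of their stencils, which has six points. We use the blocks

- $A_k$ and $A_k'$, with corners $(0,2)+kv$ and $(2,0)+kv$, for $0\le k\le L$;
- $B_k$ and $B_k'$, with corners $(0,4)+kv$ and $(4,0)+kv$, for $0\le k<L$.

The image $U$ vanishes on their supports, so all block pixels are flat; see Figure 1.

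```
 y= 7   -1   .   7   B   .   A   .   7  13
    6    .   .   3   B   B   A   A   .   6
    5    7   B   .   A   .   7  13   A'  .
    4    3   B   B   A   A   .   6   A'  A'
    3    .   A   .   7  13   A'  .   B'  .
    2    .   A   A   .   6   A'  A'  B'  B'
    1    .   6  13   A'  .   B'  .   3   7
    0    .   .   6   A'  A'  B'  B'  .   .
   -1    .   .   .   .   .   3   7   .  -1
    x=  -1   0   1   2   3   4   5   6   7
```

**Figure 1.** *The beginning of a chain. Letters mark block pixels. The image $U$ vanishes at letters and dots.*

We need the following gradients, where $p$ stands for $p+kv$.

| $p$ | $(1,1)$ | $(0,1)$ | $(1,0)$ | $(1,3)$ | $(3,1)$ | $(-1,3)$ | $(-1,4)$ | $(-1,5)$ | $(-1,6)$ |
|---|---|---|---|---|---|---|---|---|---|
| $D_pU$ | $(-13,-13)$ | $(6,-7)$ | $(-6,7)$ | $(7,0)$ | $(0,6)$ | $(0,3)$ | $(-3,4)$ | $(-7,-7)$ | $(0,-1)$ |

For $k=0$ the entry at $(0,1)$ is $(7,-6)$. The entries at $(1,3)$ and $(3,1)$ are for $k<L$. The last four entries remain valid when the two coordinates of both $p$ and $D_pU$ are exchanged.

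If $i$ is a block pixel, each of $i-e_1$ and $i-e_2$ is either flat or one of the edge pixels in Table 1. We call the latter *locks*. Inserting the gradients above into the definition of $\kappa^+$ shows that, at each lock $j$, the curvature $\kappa_j^+(\hat w)$ is the listed quantity minus its target.

**Table 1.** *The locks. The last six rows are for $k<L$.*

| $j-kv$ | Quantity | Target |
|---|---|---|
| $(0,1)$, $k\ge1$ | $w^2$ at the corner of $A_k$ | $t:=1/\sqrt2-1/\sqrt{85}=0.598\ldots$ |
| $(0,1)$, $k=0$ | $w^2$ at the corner of $A_0$ | $1/\sqrt2+1/\sqrt{85}=0.815\ldots$ |
| $(-1,3)$ | $w^1$ at the top of $A_k$ | $1/5$ |
| $(1,1)$ | $w^2$ at the right of $A_k$, plus $w^1$ at the top of $A_k'$ | $-\sqrt2$ |
| $(1,0)$ | $w^1$ at the corner of $A_k'$ | $1/\sqrt2+1/\sqrt{85}$ |
| $(3,-1)$ | $w^2$ at the right of $A_k'$ | $1/5$ |
| $(-1,4)$ | $w^1$ at the corner of $B_k$ | $1/5+1/\sqrt2=0.907\ldots$ |
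| $(1,3)$ | $w^2$ at the right of $B_k$ | $1-6/\sqrt{85}=0.349\ldots$ |
| $(-1,5)$ | $w^1$ at the top of $B_k$ | $1-\sqrt2$ |
| $(4,-1)$ | $w^2$ at the corner of $B_k'$ | $1/5+1/\sqrt2$ |
| $(5,-1)$ | $w^2$ at the right of $B_k'$ | $1-\sqrt2$ |
| $(3,1)$ | $w^1$ at the top of $B_k'$ | $1-7/\sqrt{85}=0.240\ldots$ |

Put $s=\sqrt{1-t^2}=0.801\ldots$. All targets are met by the following choice of field.

- At the corner, right and top of $A_k$, $k\ge1$, take respectively
$$(s,t),\qquad -(1,1)/\sqrt2,\qquad (1,-\sqrt{24})/5. \tag{4.2}$$
- At the right and top of $A_0$, take the same vectors as in (4.2).
- At the top of $A_k'$, take $(-1/\sqrt2,0)$.
- At every other block pixel, let the listed component equal its target and let the other component be zero.

The field on block pixels enters $E(U,\cdot)$ only through the locks, and this choice makes their curvatures zero. Hence there is an optimal field $\bar w$ with these values. The same holds when $U$ contains several disjoint chains. We fix such a field. At a lock, $d_j$ is then the deviation from the target.

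The next lemma shows that the exact constraint keeps a chain flat.

**Lemma 4.2.** *Suppose that $r_i(MU+h,w)=0$ at all block pixels of a chain, and that $|d_j|\le1/100$ at all its locks. Then $h$ takes a single value on the union of the supports of its blocks.*

*Proof.* At a block pixel we have $D_ih=\rho_iw_i$ with $\rho_i=\|D_ih\|$, and $\|w_i\|=1$ if $\rho_i>0$. Denote the corner, right and top of a block by $o$, $\mathrm R$ and $\mathrm T$. Computing $h_{o+e_1+e_2}-h_o$ along the two lattice paths gives

$$(w_o^1-w_o^2)\,\rho_o+w_{\mathrm R}^2\,\rho_{\mathrm R}-w_{\mathrm T}^1\,\rho_{\mathrm T}=0. \tag{4.3}$$

The lock at $(1,1)+kv$ forces both of its components to be less than $-0.4$, since each is at least $-1$. Moreover, a component of $w_o$ that exceeds $1/\sqrt2$ is larger than the other component.

Table 1 now shows that the three coefficients in (4.3) are all positive for $A_k'$ and $B_k$. They are all negative for $B_k'$ and $A_0$. Hence $h$ is constant on the support of each of these blocks.

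The support of $B_k'$ meets those of $A_k'$ and $A_{k+1}'$. So $h$ has a single value $\gamma$ on all primed blocks. In particular $h_{(2,2)+kv}=\gamma$ for all $k$, and $h=\gamma$ on the support of $A_0$.

Assume that $h=\gamma$ on the support of $A_{k-1}$, where $k\ge1$. This support meets that of $B_{k-1}$, which contains the corner $o$ of $A_k$. Since $o+2e_1=(2,2)+kv$, we get

$$0=h_{o+2e_1}-h_o=w_o^1\rho_o+w_{\mathrm R}^1\rho_{\mathrm R}. \tag{4.4}$$

For the block $A_k$, (4.3) gives

$$(w_o^1-w_o^2)\rho_o\ge0.4\rho_{\mathrm R}+0.1\rho_{\mathrm T}. \tag{4.5}$$

Suppose that $\rho_o>0$. Then $w_o$ is a unit vector with $w_o^1\ge w_o^2$ and $0.58<w_o^2<0.61$. Therefore $0.79<w_o^1<0.82$, and (4.5) yields $\rho_{\mathrm R}<0.6\rho_o$. The right side of (4.4) then exceeds $0.19\rho_o$, a contradiction.

Thus $\rho_o=0$, and (4.5) gives $\rho_{\mathrm R}=\rho_{\mathrm T}=0$. Induction on $k$ completes the proof. ∎

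Call $(0,2)+Lv$ and $(2,2)+Lv$ the *marked points* of the chain. Both lie in the support of $A_L$. An exponentially small violation is enough to separate their values. Put

$$\Lambda=(1+\sqrt{24})(1-t/s)=1.490\ldots.$$

**Lemma 4.3.** *For every $H>0$ there is a vector $z$, supported in $Q_L$, with the following properties.*

(i) *Its values at the marked points are $-H$ and $0$. Also $\|z\|_\infty\le H$ and $\|z\|_1\le22H$.*

(ii) *We have $r_i(z,\bar w)=0$ at every flat pixel except the top of $A_0$. There, $r_i(z,\bar w)\le\|D_iz\|=H\Lambda^{1-L}$.*

*Proof.* Let $x_k=H\Lambda^{k-L}$. Set $z=-x_{k+1}$ on the support of $B_k$ for $0\le k<L$. Set

$$z_{(0,3)+kv}=-(1-t/s)x_k\quad(1\le k<L),\qquad z_{(1,2)+Lv}=(s/t-1)H,$$

and let $z=0$ elsewhere. Then $\|z\|_1\le7\sum_{k=1}^Lx_k\le22H$, and (i) follows.

Apart from the pixels of the blocks $A_k$ and $B_k$, every pixel whose stencil meets the support of $z$ is an edge pixel. Indeed, it is a lock, or it is $(-1,6)+kv$, or it is $(0,6)+kv$ with $k<L$, where the gradient of $U$ is $(3,0)$.

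On $B_k$ we have $Dz=0$. On $A_k$ the gradients of $z$ are as follows.

| | corner | right | top |
|---|---|---|---|
| $k=0$ | $0$ | $0$ | $(0,-x_1)$ |
| $1\le k<L$ | $(x_k/s)(s,t)$ | $0$ | $(1-t/s)x_k(1,-\sqrt{24})$ |
| $k=L$ | $(H/t)(s,t)$ | $-(s/t-1)H(1,1)$ | $0$ |

Comparison with (4.2) proves (ii). ∎

### 4.3. The forward divergence

We now choose data that pull the marked points of many chains apart.

**Theorem 4.4.** *Let $\kappa=\kappa^+$ and $K=I$. There are $R_0,c,C,\eta_0>0$, depending only on $a,b,\lambda$, with the following property. If $0<\eta\le\eta_0$ and $n_1,n_2\ge C\log(1/\eta)$, then some $f$ with $\|f\|_\infty\le R_0$ satisfies*

$$V-V_{\epsilon,\sigma}\ge\frac{cm}{\log(1/\eta)}.$$

*For this $f$, all optimal solutions $(u^*,w^*)$ of (2.1) and $(u,w)$ of (2.3) satisfy*

$$\|u-u^*\|^2\ge\frac{cm}{\log(1/\eta)},\qquad\|u-u^*\|_\infty\ge1.$$

*Proof.* Choose $H\ge6$ with $\lambda H^2/64\ge44C_1H+4$, and put

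$$M=\max\big\{8C_1/\lambda,\ 44C_1H^2,\ 40000(11\lambda H^2+1)/b\big\},\qquad R_0=13M+C_1/\lambda+H.$$

Let $L\ge2$ be the least integer with $H\Lambda^{1-L}\le\eta$. Then $L=O(\log(1/\eta))$.

The translates of $Q_L$ by the lattice generated by $(2L+9)(1,1)$ and $(17,0)$ are disjoint. If $n_1,n_2\ge8(2L+9)$, the number $N$ of them that fit into the grid is at least $m/(68(2L+9))$. Thus $N\ge cm/\log(1/\eta)$. Let $C_0$ be the constant of Lemma 2.2 for $R=R_0$. For small $\eta_0$ we have

$$\alpha m\epsilon\le N,\qquad C_1m\sqrt{MC_0\eta}\le N. \tag{4.6}$$

Place a chain in each translate and let $U=0$ elsewhere. Let $z$ be the sum of the corresponding vectors of Lemma 4.3, so that $\|z\|_1\le22NH$ and $\|z\|^2\le22NH^2$. With $g$ from Lemma 4.1, define

$$f=MU+g/\lambda+z.$$

Then $\|f\|_\infty\le R_0$. Put $\Phi_*=E(MU,\bar w)+\langle g,z\rangle+\|g\|^2/(2\lambda)$. For $u=MU+h$,

$$\Phi(u,w)-\Phi_*=E(u,w)-E(MU,\bar w)-\langle g,h\rangle+\frac\lambda2\|h-z\|^2. \tag{4.7}$$

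The choice of $M$ gives $\frac{C_1}M\|h\|^2\le\frac\lambda4\|h-z\|^2+N$. Hence, if all $r_i\le\delta$, Lemma 4.1(i) yields

$$\Phi(u,w)-\Phi_*\ge\frac\lambda4\|h-z\|^2+\frac{bM}2\sum_{j\in S}d_j^2-N-C_1m\sqrt{M\delta}. \tag{4.8}$$

*The exact problem.* Let $(MU+h^*,w^*)$ solve (2.1). Comparison with the feasible point $(MU,\bar w)$ gives $V-\Phi_*\le11\lambda NH^2$.

By (4.8) with $\delta=0$ and the choice of $M$, at most $N/2$ chains have a lock with $|d_j|>1/100$. In each remaining chain, Lemma 4.2 shows that $h^*$ takes equal values at the marked points, whereas the values of $z$ there differ by $H$. Write $\|\cdot\|_\circ$ for the Euclidean norm over the $2N$ marked points. We obtain

$$\|h^*-z\|_\circ^2\ge NH^2/4,\qquad V-\Phi_*\ge N(\lambda H^2/16-1). \tag{4.9}$$

*The relaxed problem.* Take the image $MU+z$. Use $\bar w$ at the flat pixels, and choose $w_i$ with $r_i=0$ on $S$. By (4.7) and Lemma 4.1(ii),
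$$\Phi-\Phi_*\le2C_1\|z\|_1\le44C_1NH.$$

By Lemma 4.3, only one residual in each chain is nonzero, and it is at most $\eta$. If $\eta=\epsilon$, then all $\varphi_i^\epsilon\le0$ by (2.4). Otherwise $\eta=1/\sigma$, and the penalty is at most $N$. Using (2.4) and (4.6), we find

$$V_{\epsilon,\sigma}-\Phi_*\le N(44C_1H+2). \tag{4.10}$$

Together with (4.9) and the choice of $H$, this gives $V-V_{\epsilon,\sigma}\ge N$.

*The optimal images.* Let $(MU+h,w)$ solve (2.3). By Lemma 2.2, (4.8) applies with $\delta=C_0\eta$. Combining it with (4.6) and (4.10) gives

$$\frac\lambda4\|h-z\|^2\le N(44C_1H+4)\le\frac{\lambda NH^2}{64}.$$

So $\|h-z\|\le\sqrt NH/4$, and (4.9) implies $\|h-h^*\|_\circ\ge\sqrt NH/4$. Since $H\ge6$ and there are $2N$ marked points, both remaining inequalities follow. ∎

This proves the lower bound in (2.6). It also determines the growth of the exact penalty parameter up to a logarithmic factor along a sequence.

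**Corollary 4.5.** *Let $\kappa=\kappa^+$, $K=I$ and $R\ge R_0$. Let $\sigma^*(\epsilon)$ be the infimum of those $\sigma$ for which $V_{\epsilon,\sigma}=V_{\epsilon,\infty}$ on all grids and for all $\|f\|_\infty\le R$. Then*

$$\sigma^*(\epsilon)\le C_0/\epsilon\quad(0<\epsilon\le1),\qquad\limsup_{\epsilon\downarrow0}\ \epsilon\log^2(1/\epsilon)\,\sigma^*(\epsilon)>0.$$

*Proof.* The first assertion is contained in Lemma 2.2. For the second, fix a small $\epsilon_0$ and put $\ell=\log(1/\epsilon_0)$. Take the grid and data of Theorem 4.4 for the parameters $(\epsilon_0,\infty)$, so that $V_{\epsilon_0,\infty}\le V-cm/\ell$.

By the upper bound in (2.6), there is an integer $n=O(\ell)$ with $V_{2^{-n}\epsilon_0,\infty}\ge V-cm/(2\ell)$. Hence some $\epsilon=2^{-k}\epsilon_0$, $1\le k\le n$, satisfies

$$V_{\epsilon,\infty}-V_{2\epsilon,\infty}\ge c'm/\ell^2,$$

where $c'>0$ is independent of $\epsilon_0$. On the other hand, $\Phi_\epsilon\le\Phi_{2\epsilon}$ and $\varphi_i^\epsilon\le\varphi_i^{2\epsilon}+2\epsilon$ imply
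$$V_{\epsilon,\sigma}\le V_{2\epsilon,\infty}+2\sigma m\epsilon.$$
Exactness therefore requires $\sigma\ge c'/(2\epsilon\ell^2)$. Since $\ell\le\log(1/\epsilon)$ and $\epsilon_0$ can be arbitrarily small, the assertion follows. ∎

**Remark 4.6.** Other pixelwise penalties do not avoid the logarithm. Consider $\Phi+\sigma\sum_i\pi(D_iu,w_i)$, where $\pi\ge0$ vanishes whenever the constraint of (2.1) holds. Suppose that $\pi(\xi,w)\le C\|\xi\|^p$ for small $\xi$ and some $p>0$. Examples are $(\|\xi\|-w\cdot\xi)^p$ and $\big\|\xi-\|\xi\|w\big\|^2$.

The test point in the proof of Theorem 4.4 has penalty at most $C\sigma N(H\Lambda^{1-L})^p$. This is at most $N$ for some $L=O(\log\sigma)$. Hence (4.9) and (4.10) remain valid. For large $\sigma$, the worst-case error per pixel is again at least $c/\log\sigma$, with $c$ now depending on $\pi$.

### 4.4. The backward divergence

It remains to prove the lower bound in (2.7).

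**Lemma 4.7.** *Let $\kappa=\kappa^-$ and $K=I$, and let $n_1,n_2$ be multiples of $4$. There is $f$ with $\|f\|_\infty\le R_0$ such that $V-V_{\epsilon,\sigma}\ge cm(\sqrt\epsilon+1/\sigma)$ for $0<\eta\le\eta_0$. Here $c,\eta_0>0$ depend only on $a,b,\lambda$.*

*Proof.* Let $U=1$ at $p$ and $p+e_1$ for all $p\in(4\mathbb Z)^2$, and let $U=0$ elsewhere. Take an optimal field $\bar w$, the vector $g$ of Lemma 4.1 and the number $M$ from the proof of Theorem 4.4. Put $f=MU+g/\lambda$. By Lemma 4.1(i) and identity (4.7) with $z=0$, the pair $(MU,\bar w)$ solves (2.1).

At each such $p$, direct computation gives

$$\bar w_p=(0,-1),\qquad\|D_pU\|=1,\quad\kappa_p^-(\bar w)=-3,\qquad\|D_{p+e_1}U\|=\sqrt2,\quad\kappa^-_{p+e_1}(\bar w)=-1-\sqrt2.$$

Replace each $\bar w_p$ by $(-\sin\theta,-\cos\theta)$. Each of these $m/16$ replacements changes $\Phi$ by

$$2bM\big(3-\sqrt2(1+\sqrt2)\big)\theta+O(\theta^2)=-2bM(\sqrt2-1)\theta+O(\theta^2).$$

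Each also creates one residual $r_p\le M\theta^2/2$.

Take $\theta=c_1\max\{\sqrt\epsilon,1/\sigma\}$ with $c_1=\min\{\sqrt{2/M},\,b/2\}$. If $\sqrt\epsilon\ge1/\sigma$, then all $\varphi_i^\epsilon\le0$. Otherwise each replacement adds at most $bM\theta/4$ to the penalty. Smoothing adds at most $\alpha m\epsilon=O(m\theta^2)$. Since $2(\sqrt2-1)>1/4$, the result follows for small $\eta$. ∎

This completes the proof of Theorem 2.1.

## 5. Conclusion

We have determined the worst-case error per pixel of the penalty relaxation of the discrete Euler's elastica denoising model, on periodic grids and for data in a sufficiently large range. Its order is $1/\log(1/\eta)$ with the forward divergence and $\sqrt\epsilon+1/\sigma$ with the backward divergence. In the backward case, the curvature at a feasible point is minus a subgradient of the total variation, and monotonicity prevents small violations from being amplified. This gives a quantitative reason to use the backward divergence in the relaxation of [5].

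The results concern global minimizers and are worst-case statements. The image in Theorem 4.4 depends on $\eta$, so there is no conflict with convergence for fixed data. We have not determined the rate for natural or random images, nor for the stationary points reached by descent methods.
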